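# Using Experiments to Correct for Selection When the Treatment Is Not Recorded

Claude

*Autonomous unpublished manuscript*

## Abstract

Administrative data follow people for much longer than most experiments do, but they often do not say who was treated. The standard way to combine such data with a short term experiment requires the short term outcome to be a surrogate. Athey, Chetty and Imbens replace surrogacy by latent unconfoundedness, and for this they require the treatment to be recorded. We ask whether it has to be. Under their control function model, we show that the experiment and the marginal distribution of the short term outcome identify the confounded assignment mechanism. When the average long term effect does not vary with the latent confounder, we derive its sharp identified set and characterize when that set is a point. For a scalar short term outcome raised by the treatment there is a threshold at one half: apart from knife-edge cases, the effect is identified exactly when most units in the upper tail are treated and most units in the lower tail are not. It then equals an average of surrogate index contrasts with weights of alternating sign. With an excluded covariate we obtain point identification without a constant effect. We also give a finite sample confidence set for the assignment mechanism and a consistent imputation estimator.

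## 1 Introduction

Experiments usually end before the outcomes that matter most are realized. Tax records, school records and health registries contain those outcomes, but they were collected for other purposes. They may list a student's third grade score and eventual graduation without listing whether the student was tutored. Some of the students in such a file were treated, they were not chosen at random, and the researcher cannot tell which ones they are.

Two leading methods combine such data with an experiment that measures only a secondary (short term) outcome. The surrogate index of Athey et al. [2019] does not need the treatment in the observational sample, but it needs the treatment to be independent of the primary (long term) outcome given the secondary one. Athey, Chetty and Imbens [2020], henceforth ACI, allow both direct effects and unobserved confounders. They attribute this gain to the fact that their observational sample records the treatment.

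Our question is what survives in the ACI model when that variable is deleted. Table 1 shows the resulting data. No unit has both its treatment and its primary outcome observed. There is no proxy for the treatment, and the treated share is unknown.

**Table 1. Observation Scheme (✓ observed, ? missing)**

| Sample | Treatment | Primary outcome | Secondary outcome | Covariates |
|---|---|---|---|---|
| Experimental | ✓ | ? | ✓ | ✓ |
| Observational | ? | ✓ | ✓ | ✓ |

Work that builds on ACI has generally kept the treatment observed. Chen and Ritzwoller [2023] derive efficiency bounds, Ghassami et al. [2022] and Imbens et al. [2025] give other identifying assumptions, and Park and Sasaki [2024] and Obradović [2024] give bounds. For the scheme in Table 1, Hung and Chen [2026] allow unobserved confounders, using two proxies and ruling out direct effects. Liu and Ghassami [2026] also study separate treatment and outcome data, and give estimators for settings where surrogacy fails. To our knowledge, earlier work on this problem has neither recovered the assignment mechanism from the secondary outcome nor characterized what the ACI model identifies without the treatment.

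We maintain the ACI assumptions of internal validity, conditional external validity and latent unconfoundedness. We also adopt the model behind their control function, in which the secondary outcome is strictly increasing in a latent variable. ACI use that model to interpret their assumption, and do not need it for identification. Here it takes the place of the missing variable.

Our first contribution is a formula for the probability of treatment given the latent confounder (Theorem 1). The experiment shows where the treatment moves each unit. The observational distribution shows how much mass has moved. Together they determine who is treated, in the sense of a conditional probability, also when the secondary outcome is a vector.

Our second and main contribution concerns the primary outcome. Suppose its average effect does not vary with the confounder, as in the ACI linear example, and leave the confounding itself nonparametric. We obtain the sharp identified set, and a single identified number that bounds its length from above and, away from the boundary of the model, from below (Theorem 2). In the scalar case we determine when this number is zero (Theorem 3).

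Our third contribution is to replace the constant effect by an excluded covariate (Theorem 4), and to give estimators that need no smoothness conditions (Theorem 5).

Several tools are borrowed. The map between potential outcomes is that of Chernozhukov and Hansen [2005], Athey and Imbens [2006] and Vuong and Xu [2017]. Torgovitsky [2015] and D'Haultfœuille and Février [2015] obtain identification by iterating monotone maps. Bordes et al. [2006] invert a location mixture with a constant weight by an alternating series, and a weight of one half is exceptional there too. The proof of Theorem 3 is a scalar version of the exponential dichotomy argument of Palmer [1984]. Once the treatment probability is known, our unrestricted bounds are those of Horowitz and Manski [1995] and Cross and Manski [2002], and the use of an excluded covariate follows Goodman [1953].

## 2 Two Examples

### 2.1 Set Up

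Let $W\in\{0,1\}$ be the treatment, $X$ the pretreatment variables, and $G\in\{\mathrm E,\mathrm O\}$ the sample. The primary and secondary potential outcomes are $Y(w)$ and $S(w)$, with $Y=Y(W)$ and $S=S(W)$. We have independent random samples of $(W,S,X)$ for $G=\mathrm E$ and of $(Y,S,X)$ for $G=\mathrm O$. The estimand is
$$\tau\equiv\mathbb E[Y(1)-Y(0)\mid G=\mathrm O].$$
Until Section 3.5 we condition on $X$ and drop it from the notation.

Let $f_w$ be the density of $S(w)$, which a valid experiment identifies, and let $f_{\mathrm O}$ be the density of $S$ in the observational population. Define
$$m(s)\equiv\mathbb E[Y\mid S=s,G=\mathrm O],\qquad p(s)\equiv\mathrm{pr}(W=1\mid S=s,G=\mathrm O).$$
The function $m$ is the surrogate index, and the surrogate estimand is $\tau^{\rm sur}\equiv\int m\,(f_1-f_0)$. The function $p$ cannot be computed from either sample alone.

### 2.2 A Discrete Example

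Suppose the experiment shows that untreated students score 0 or 1, and treated students score 1 or 2, with equal probabilities. If the treatment preserves ranks, there are two types of equal size and each gains one point. Table 2 gives the observational data.

**Table 2. A Hypothetical Observational Population**

| Score $s$ | 0 | 1 | 2 |
|---|---|---|---|
| Share | 0.10 | 0.60 | 0.30 |
| Graduation rate $m(s)$ | 0.30 | 0.40 | 0.75 |

Only untreated low types score 0, so 80% of the low types were treated. Only treated high types score 2, so 60% of the high types were treated. Assignment is therefore confounded, and $p(1)=0.4/0.6=2/3$.

Suppose the effect on graduation is $\tau$ for both types. Students who score 1 are treated low types, who graduate at rate $0.30+\tau$, or untreated high types, who graduate at rate $0.75-\tau$. Hence
$$0.40=\tfrac23(0.30+\tau)+\tfrac13(0.75-\tau),$$
and $\tau=-0.15$. The surrogate method averages the contrasts $m(1)-m(0)=0.10$ and $m(2)-m(1)=0.35$ with equal weights, and gets $+0.225$. The correct weights are $2$ and $-1$.

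### 2.3 A Linear Example

Now take the linear model of ACI,
$$S(w)=\alpha+\tau^{\mathrm S}w,\qquad Y(w)=\gamma+\delta\alpha+\tau w+\varepsilon,\qquad \mathbb E[\varepsilon\mid\alpha,W,G=\mathrm O]=0.$$
Suppose $\tau^{\mathrm S}\ne0$, variances are finite, and $\alpha$ has a positive density on $\mathbb R$. Let $a(s)=\mathrm{pr}(W=1\mid\alpha=s,G=\mathrm O)f_0(s)$. Treatment removes mass $a(s)$ from the point $s$ and brings in mass $a(s-\tau^{\mathrm S})$, so
$$f_0(s)-f_{\mathrm O}(s)=a(s)-a(s-\tau^{\mathrm S}).$$
These differences telescope, giving
$$p(s)=\frac{a(s-\tau^{\mathrm S})}{f_{\mathrm O}(s)}=\frac1{f_{\mathrm O}(s)}\sum_{k\ge1}(f_0-f_{\mathrm O})(s-k\tau^{\mathrm S}).$$
The model also implies $m(s)=\gamma+\delta s+(\tau-\delta\tau^{\mathrm S})p(s)$. A bounded function on $\mathbb R$ is affine only if it is constant. So, unless $p$ is constant, the regression of $Y$ on $S$ and $p(S)$ identifies $\tau$. This is the ACI imputation regression with $p(S)$ in the place of $W$.

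## 3 The General Case

### 3.1 Maintained Assumptions

**Assumption 1 (Internal and External Validity).** *The observational sample represents the population of interest. For $w=0,1$,*
$$W\perp\!\!\!\perp(Y(w),S(w))\mid X,G=\mathrm E,\qquad G\perp\!\!\!\perp(Y(0),Y(1),S(0),S(1))\mid X.$$
*Both samples and both experimental arms have positive probability given $X$.*

**Assumption 2 (Latent Unconfoundedness).** *For $w=0,1$, $\;W\perp\!\!\!\perp Y(w)\mid S(w),X,G=\mathrm O$.*

**Assumption 3 (Support and Overlap).** *For $w=0,1$, $Y(w)\in[0,1]$, $S(w)$ has a positive density on $\mathbb R^d$ given $X$, and $0<\mathrm{pr}(W=1\mid S(w),X,G=\mathrm O)<1$ almost surely.*

With $W$ recorded these assumptions identify $\tau$. Without it they do not even identify $p$.

**Lemma 1.** *Under Assumptions 1–3, every measurable $p':\mathbb R^d\to(0,1)$ with $p'f_{\mathrm O}<f_1$ and $(1-p')f_{\mathrm O}<f_0$ almost everywhere is compatible with the data.*

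The true $p$ satisfies these strict inequalities, so they leave an open interval at almost every $s$. All proofs are in the appendix.

### 3.2 Recovering the Assignment Mechanism

**Assumption 4 (Control Function Model).** *$S(w)=h(w,\eta,X)$, where $\eta$ is uniform on $(0,1)^d$ given $(X,G)$. Each $h(w,\cdot,x)$ is a Borel bijection onto $\mathbb R^d$ whose $j$th component depends only on $\eta^1,\dots,\eta^j$ and is strictly increasing in $\eta^j$. Moreover, $S(1)\ne S(0)$ almost surely.*

For $d=1$ this is the ACI control function model, with the added requirement that the treatment change the secondary outcome. The change may have different signs for different units.

Define $T\equiv h(1,\cdot)\circ h(0,\cdot)^{-1}$, so that $S(1)=T(S(0))$. For $d=1$ this is $F_1^{-1}\circ F_0$, where $F_w$ is the distribution function of $S(w)$. Write $s_k\equiv T^k(s)$, and call $(s_k)_{k\in\mathbb Z}$ the *orbit* of $s$. The assignment mechanism is
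$$e(s)\equiv\mathrm{pr}(W=1\mid S(0)=s,G=\mathrm O).$$
Adding the contributions of untreated and treated units gives
$$f_{\mathrm O}(s)=(1-e(s))f_0(s)+e(s_{-1})f_1(s).\tag{3.1}$$

**Theorem 1.** *Under Assumptions 1, 3 and 4, the functions $T$, $e$ and $p$ are identified. For almost every $s$,*
$$e(s)=\sum_{k=0}^\infty\Bigl(1-\frac{f_{\mathrm O}(s_{-k})}{f_0(s_{-k})}\Bigr)\prod_{j=0}^{k-1}\frac{f_1(s_{-j})}{f_0(s_{-j})},\qquad p(s)=\frac{e(s_{-1})f_1(s)}{f_{\mathrm O}(s)}.\tag{3.2}$$

**Remark 1.** The proof uses neither the primary outcome nor overlap. The series must lie in $[0,1]$, which is a testable restriction. The requirement $S(1)\neq S(0)$ cannot be dropped: on the set where $T(s)=s$ we have $f_0=f_1$, and $e$ cancels from (3.1).

**Remark 2.** Equation (3.1), and so Theorem 1, also holds under the rank similarity condition of Chernozhukov and Hansen [2005]. That condition allows $S(w)=h(w,\eta_w)$, with $\eta_0$ and $\eta_1$ identically distributed given $W$.

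### 3.3 What Remains Unknown

Let $\kappa_w(s)\equiv\mathbb E[Y(w)\mid S(w)=s]$ and $\Delta\equiv\kappa_1-\kappa_0$. Surrogacy would imply $\Delta=0$. Assumption 2 gives $m=p\kappa_1+(1-p)\kappa_0$, so
$$\kappa_1=m+(1-p)\Delta,\qquad\kappa_0=m-p\Delta,\tag{3.3}$$
and
$$\tau=\tau^{\rm sur}+\int\Delta\,\bigl[(1-p)f_1+pf_0\bigr].\tag{3.4}$$
By Theorem 1, the only unknown is $\Delta$. Let $Q(\cdot\mid s)$ be the quantile function of $Y$ given $S=s$ and $G=\mathrm O$. With $p$ and $m$ evaluated at $s$, define
$$I(s)\equiv\left[\frac{\int_0^{p}Q(u\mid s)\,du-pm}{p(1-p)},\ \frac{\int_{1-p}^1Q(u\mid s)\,du-pm}{p(1-p)}\right].$$
This interval contains zero and lies in $[-1,1]$.

**Lemma 2.** *Under Assumptions 1–4, a measurable function $\Delta'$ is a value of $\Delta$ compatible with the data if and only if $\Delta'(s)\in I(s)$ almost everywhere.*

The sharp bounds on $\tau$ follow by inserting the endpoints of $I$ into (3.4). They always contain $\tau^{\rm sur}$, and they coincide only if $Y$ is a function of $S$. We consider two ways to go further.

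### 3.4 Constant Average Effects

**Assumption 5 (Constant Average Effect).** *$\mathbb E[Y(1)-Y(0)\mid\eta,G=\mathrm O]=\tau$ almost surely.*

This leaves the dependence of $Y(0)$ and $W$ on $\eta$ unrestricted. It allows individual effects to vary, and it allows the treatment to affect $Y$ directly.

Let $D(s)\equiv m(s_1)-m(s)$ be the effect that the surrogate index assigns to a unit with $S(0)=s$. Assumption 5 says that $\kappa_1(s_1)-\kappa_0(s)=\tau$. By (3.3), this is
$$\tau-D(s)=p(s)\Delta(s)+(1-p(s_1))\Delta(s_1).\tag{3.5}$$
Along an orbit, each value of $\Delta$ appears in two consecutive equations. It cancels if we weight the equations by the numbers $v_k(s)$, $k\in\mathbb Z$, defined by
$$v_0(s)=1,\qquad v_k(s)=-\frac{1-p(s_k)}{p(s_k)}\,v_{k-1}(s).\tag{3.6}$$
Only the two end terms of a finite weighted sum survive. Their smallest possible size, relative to the total weight, is
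$$\lambda\equiv\operatorname*{ess\,inf}_s\ \inf_{n\ge0}\ \frac{p(s)+|v_n(s)|\,(1-p(s_{n+1}))}{|v_0(s)+\dots+v_n(s)|},$$
where a zero denominator gives $+\infty$. The number $\lambda$ is identified without any data on the primary outcome. The following is our main result.

**Theorem 2.** *Suppose Assumptions 1–5 hold.*

*(i) The sharp identified set for $\tau$ is the interval $\Theta$ of all $t$ such that, for every $n\ge0$ and almost every $s$,*
$$\sum_{k=0}^nv_k(s)\bigl(t-D(s_k)\bigr)\ \in\ p(s)\,I(s)+v_n(s)\bigl(1-p(s_{n+1})\bigr)\,I(s_{n+1}).\tag{3.7}$$

*(ii) The length of $\Theta$ is at most $2\lambda$. If, for some $c>0$,*
$$[\Delta(s)-c,\Delta(s)+c]\subset I(s)\quad\text{almost everywhere},\tag{3.8}$$
*then the length is at least $2c\lambda$. In that case $\tau$ is point-identified if and only if $\lambda=0$.*

*(iii) Suppose that on a set of positive measure the series $V(s)\equiv\sum_{k\in\mathbb Z}v_k(s)$ converges absolutely and is nonzero. Then $\lambda=0$, and for almost every $s$ in that set*
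$$\tau=\frac{\sum_{k\in\mathbb Z}v_k(s)\,\bigl[m(s_{k+1})-m(s_k)\bigr]}{\sum_{k\in\mathbb Z}v_k(s)}.\tag{3.9}$$

Condition (3.8) keeps the truth away from the boundary of the model. It holds, for example, if $Y$ is binary and $\kappa_0,\kappa_1\in[c,1-c]$.

**Remark 3.** The hypothesis that the treatment has no effect on the primary outcome implies Assumption 5. A finding that $0\notin\Theta$ therefore refutes that hypothesis under Assumptions 1–4 alone.

For a scalar secondary outcome the condition $\lambda=0$ takes a simple form.

**Theorem 3.** *Suppose $d=1$ and $T(s)>s$ for all $s$. Suppose $p:\mathbb R\to(0,1)$ is continuous and has limits $p(-\infty)$ and $p(+\infty)$, neither equal to $1/2$. Then $\lambda=0$ if and only if*
$$p(-\infty)<\tfrac12<p(+\infty)$$
*and $V$ is not identically zero.*

**Remark 4.** In the discrete example the treatment status of the lowest and highest scorers was known. Theorem 3 shows that a bare majority in each tail will do. Limits of $0.49$ and $0.51$ give point identification, unless the weights sum to zero on every orbit. Under (3.8), limits of $0.51$ and $0.99$ never do.

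### 3.5 An Excluded Covariate

We now drop Assumption 5 and restore the covariates, written $X=(X_0,Z)$. Theorem 1 identifies $p(s,x)$.

**Assumption 6 (Excluded Covariate).** *For $w=0,1$, $\mathbb E[Y(w)\mid S(w),X]$ does not depend on $Z$. Moreover, $\mathrm{Var}(p(S,X)\mid S,X_0,G=\mathrm O)>0$ almost surely.*

The variable $Z$ may index districts that allocate the treatment differently. It need not be an instrument, because it may shift the distribution of both secondary potential outcomes, and through them the primary ones.

**Theorem 4.** *Under Assumptions 1–4 and 6, $\tau$ is point-identified. It is the average of (3.4) over the observational distribution of $X$, with*
$$\Delta(S,X_0)=\frac{\mathrm{Cov}(Y,\,p(S,X)\mid S,X_0,G=\mathrm O)}{\mathrm{Var}(p(S,X)\mid S,X_0,G=\mathrm O)}.$$

## 4 Estimation and Inference

In this section $d=1$, the covariates are discrete, and $T(s)>s$ for all $s$ in every covariate cell.

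### 4.1 The Assignment Mechanism

Fix a cell, and let $H(u)\equiv\mathrm{pr}(W=1,\eta\le u\mid G=\mathrm O)$. This function belongs to the class $\mathcal H$ of nondecreasing 1-Lipschitz functions on $[0,1]$ that vanish at zero. Integrating (3.1) gives $F_{\mathrm O}=F_0-H\circ F_0+H\circ F_1$.

Let $\hat F_0,\hat F_1,\hat F_{\mathrm O}$ be the empirical distribution functions of $S$ in the two arms and in the observational sample, with sample sizes $N_0,N_1,N_{\mathrm O}$. Let $\hat H$ minimize
$$R(H')\equiv\bigl\|\hat F_0-H'\circ\hat F_0+H'\circ\hat F_1-\hat F_{\mathrm O}\bigr\|_\infty$$
over $\mathcal H$. This is a linear program that uses only ranks and has no tuning parameter. Its accuracy is governed by
$$\omega(\epsilon)\equiv\inf_{K\ge1,\ s\in\mathbb R}\bigl\{2K\epsilon+F_0(s)+1-F_0(s_K)\bigr\}.$$
Here $K$ is the number of treatment steps needed to cross the bulk of the distribution.

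### 4.2 The Imputation Approach

Let $X=Z$ be binary. Take a nested sequence of finite partitions of $\mathbb R$ into right-closed intervals that generates the Borel sets, and choose one with $L$ intervals.

For each $z$ and each interval, let $\hat m_z$ be the observational mean of $Y$. Let $\hat p_z$ be the increment of $\hat H\circ\hat F_1$ divided by the increment of $\hat F_{\mathrm O}$, both computed in cell $z$. Solve
$$\hat m_z=(1-\hat p_z)\hat\kappa_0+\hat p_z\hat\kappa_1,\qquad z=0,1.$$
Truncate $\hat p_z$ and $\hat\kappa_w$ to $[0,1]$, and set undefined quantities to zero. Impute $\hat\kappa_W(S)$ for each experimental unit, and take the difference in means between arms within each cell. The estimator $\hat\tau$ averages these differences using the observational cell shares.

**Theorem 5.** *Suppose Assumptions 1–4 hold.*

*(i) For $\beta\in(0,1)$, let $\epsilon=\sqrt{\log(6/\beta)/2}\,\bigl(N_0^{-1/2}+N_1^{-1/2}+N_{\mathrm O}^{-1/2}\bigr)$. With probability at least $1-\beta$, the set $\{H'\in\mathcal H:R(H')\le\epsilon\}$ contains $H$ and $\hat H$, and all its members satisfy $\|H'-H\|_\infty\le\omega(\epsilon)$.*

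*(ii) As $\epsilon\to0$, $\omega(\epsilon)\to0$. If $S(0)$ is sub-Gaussian and $\inf_s(T(s)-s)>0$, then $\omega(\epsilon)=O\bigl(\epsilon\sqrt{\log(1/\epsilon)}\bigr)$.*

*(iii) Suppose Assumption 6 holds with $X=Z$ binary. Let $N$ be the smallest of the six sample sizes, and $\omega_N$ the larger of the two cells' values of $\omega(N^{-1/2})$. If $N,L\to\infty$ and $L\omega_N\to0$, then $\hat\tau\to\tau$ in probability.*

Part (i) also covers limited failures of external validity. If each experimental distribution function may differ from its target by at most $b$, add $2b$ to $\epsilon$.

## 5 An Illustration

A normal model shows both the reach and the limits of Theorem 3. In the observational population let $S(0)\mid W=w\sim\mathcal N(\mu_w,1)$, and let $S(1)=S(0)+\tau^{\mathrm S}$ with $\tau^{\mathrm S}>0$. The confounded difference in mean secondary outcomes is $\tau^{\mathrm{S,O}}=\tau^{\mathrm S}+\mu_1-\mu_0$, and the log odds of $p(s)$ equal $\ell+\tau^{\mathrm{S,O}}s$ for a constant $\ell$.

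If $\tau^{\mathrm{S,O}}<0$, Theorem 3 gives $\lambda>0$. If $\tau^{\mathrm{S,O}}=0$, then $p$ is constant, so $\sum_{k=0}^nv_k=p+(1-p)v_n$ and $\lambda\ge1$.

If $\tau^{\mathrm{S,O}}>0$, put $\theta=\tau^{\mathrm S}\tau^{\mathrm{S,O}}$ and $x=\frac12+(\ell+\tau^{\mathrm{S,O}}s)/\theta$. Then $v_k(s)=(-1)^k\exp\{\theta x^2/2-\theta(k+x)^2/2\}$. At $x=0$, Poisson summation gives
$$V=\sum_{k\in\mathbb Z}(-1)^k\exp(-\theta k^2/2)=\sqrt{2\pi/\theta}\sum_{j\ \rm odd}\exp\bigl(-\pi^2j^2/(2\theta)\bigr)>0,$$
so $\lambda=0$. Under (3.8), therefore, a constant effect is point-identified exactly when confounding does not erase or reverse the effect on the secondary outcome.

The identification can be weak. Formula (3.9) can magnify errors in $D$, or departures from Assumption 5, by the factor $\sum_k|v_k|/|V|$. Table 3 reports this factor at $x=0$.

**Table 3. Magnification in the Normal Model**

| $\theta$ | 4 | 2 | 1 | 1/4 |
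|---|---|---|---|---|
| Factor | 1.7 | 5.9 | 70 | $1.9\times10^8$ |

The formula is thus suited to secondary outcomes that respond strongly, such as a biomarker targeted by a drug. In the ACI class size data the two contrasts are $0.181$ and $-0.087$. In a normal model with those signs, a constant effect would not be enough, and one would need linearity or an excluded covariate.

## 6 Conclusion

Observing the treatment is not a precondition for dispensing with surrogacy. Under the control function model, a short term experiment identifies how an unrecorded treatment was assigned. The long term effect then follows from an excluded covariate, or from a constant average effect when $\lambda=0$.

The approach needs a restriction on ranks, an experiment whose outcome distributions carry over to the observational population, and both treated and untreated units in that population. We have not derived a limiting distribution or an efficiency bound for $\tau$.

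## Appendix: Proofs of Results

**Proof of Lemma 1.** Draw $S$ from $f_{\mathrm O}$, and set $W=1$ with probability $p'(S)$. For untreated units set $S(0)=S$, and draw $S(1)$ from the density proportional to $f_1-p'f_{\mathrm O}$. For treated units set $S(1)=S$, and draw $S(0)$ from the density proportional to $f_0-(1-p')f_{\mathrm O}$. These two functions integrate to $\mathrm{pr}(W=0)$ and $\mathrm{pr}(W=1)$, so $S(w)$ has density $f_w$.

Given all this, draw each $Y(w)$ from the observed conditional law of $Y$ given $S$, evaluated at $S(w)$. Use the same law of potential outcomes in the experiment, with independent assignment. This model satisfies Assumptions 1–3 and reproduces the data. $\square$

From now on Assumption 4 holds. Let $P_w$ be the law of $S(w)$. The map $T$ is a Borel bijection with a Borel inverse, and it carries $P_0$ to $P_1$. Both laws are equivalent to Lebesgue measure, so $T$ and $T^{-1}$ preserve null sets. Any countable family of almost-everywhere statements therefore holds at every point of almost every orbit.

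**Lemma A.1.** *The set $\{s:T(s)\ne s\}$ is a countable union of Borel sets, each visited at most once by any orbit. It has a Borel subset $C$ that each of its orbits visits exactly once.*

**Proof.** The map $T$ is triangular, and each component is strictly increasing in its own argument. For $j\le d$ and rational $q$, consider
$$B=\{s:\ T(s)^i=s^i\text{ for }i<j,\quad s^j\le q<T(s)^j\},$$
and the analogous set with $T(s)^j\le q<s^j$. These sets cover $\{T(s)\ne s\}$. From a point of such a set, iterating $T$ leaves the first $j-1$ coordinates fixed and moves the $j$th strictly monotonically. The orbit crosses $q$ at the first step and cannot return to the set.

Enumerate the sets as $B_1,B_2,\dots$, and take $C=\bigcup_i\bigl(B_i\setminus\bigcup_{l<i}\bigcup_{k\in\mathbb Z}T^kB_l\bigr)$. $\square$

**Proof of Theorem 1.** By triangularity, the first $j-1$ coordinates of $S(w)$ and of $\eta$ determine each other. By monotonicity, $\eta^j$ is then the conditional distribution function of $S(w)^j$ given the earlier coordinates, evaluated at $S(w)$. Thus $h(w,\cdot)^{-1}$ is the Rosenblatt [1952] transform of $P_w$, and $T$ is identified almost everywhere.

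Let $J_n(s)=\prod_{j=0}^{n-1}f_1(s_{-j})/f_0(s_{-j})$. Solving (3.1) for $e(s)$ and iterating gives
$$e(s)=\sum_{k=0}^{n-1}J_k(s)\Bigl(1-\frac{f_{\mathrm O}(s_{-k})}{f_0(s_{-k})}\Bigr)+J_n(s)\,e(s_{-n}).$$
Since $0\le e\le1$, it suffices to show that $J_n\to0$ almost everywhere.

If a measure has density $\phi$ with respect to $P_0$, its image under $T$ has density $\phi\circ T^{-1}$ with respect to $P_1$. By induction, $J_n$ is the density of $P_0\circ T^{-n}$ with respect to $P_0$. For each set $B_i$ in Lemma A.1 the sets $T^{-n}B_i$ are disjoint, so
$$\int_{B_i}\sum_{n\ge0}J_n\,dP_0=\sum_{n\ge0}P_0(T^{-n}B_i)\le1.$$
Hence $J_n\to0$ almost everywhere on $\bigcup_iB_i$, which has full measure. The formula for $p$ is the treated term of (3.1) divided by $f_{\mathrm O}$. $\square$

**Proof of Lemma 2.** By Theorem 1, all compatible models share $p$. By (3.3), $p(1-p)\Delta=\mathbb E[WY\mid S=s,G=\mathrm O]-pm$. Among binary variables with conditional mean $p$, this expectation is smallest when $W$ selects the lowest values of $Y$ and largest when it selects the highest. This proves necessity.

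For sufficiency, let $U$ be uniform on $(0,1)$ and set $Y=Q(U\mid s)$. The choices $W=\mathbf 1\{U\le p(s)\}$ and $W=\mathbf 1\{U>1-p(s)\}$ give the two endpoints of $I(s)$. Randomizing between them, with a probability that is measurable in $s$, gives $\Delta'(s)$. Let $K_w(s)$ be the resulting law of $Y$ given $W=w$. Then $pK_1+(1-p)K_0$ is the observed conditional law of $Y$.

Now draw $\eta$ and set $S(w)=h(w,\eta)$. Given $\eta$, draw $Y(0)\sim K_0(S(0))$, $Y(1)\sim K_1(S(1))$ and $W$ independently. Use treatment probability $e(S(0))$ in the observational population and the design probability in the experiment. This model satisfies Assumptions 1–4, reproduces the data, and has $\kappa_1-\kappa_0=\Delta'$. $\square$

**Proof of Theorem 2.** Fix an orbit. Write $p_k,D_k,\Delta_k,I_k$ for values at $s_k$, and $v_k$ for $v_k(s)$. Because $v_k(1-p_{k+1})=-v_{k+1}p_{k+1}$, two sequences satisfy
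$$a_k=p_kb_k+(1-p_{k+1})b_{k+1}\quad\text{for all }k\tag{A.1}$$
if and only if
$$\sum_{k=j}^{l-1}v_ka_k=v_jp_jb_j-v_lp_lb_l\quad\text{for all }j<l.\tag{A.2}$$
Also $v_n(s_j)=v_{j+n}/v_j$. Multiplying by $v_j$ shows that (3.7) at the point $s_j$, with $n=l-j-1$, is the statement
$$\sum_{k=j}^{l-1}v_k(t-D_k)\in v_jp_jI_j-v_lp_lI_l.\tag{A.3}$$

(i) Suppose a compatible model has constant effect $t$. By (3.5) and Lemma 2, (A.1) holds with $a_k=t-D_k$ and some $b_k\in I_k$. Then (A.2) gives (A.3), so $t\in\Theta$.

Conversely, let $t\in\Theta$. For almost every $s\in C$, (A.3) holds for all $j<l$. Define $A_0=0$ and $A_{k+1}-A_k=v_k(t-D_k)$, and consider the compact intervals
$$A_k+v_kp_kI_k,\qquad k\in\mathbb Z.$$
Statement (A.3) says that the $j$th and $l$th of them intersect. So every left endpoint is at most every right endpoint, and the supremum $\xi(s)$ of the left endpoints belongs to all the intervals.

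Set $\Delta'(s_k)=(\xi(s)-A_k)/(v_kp_k)$. By Lemma A.1 this defines a measurable function almost everywhere, and $\Delta'(s_k)\in I_k$. The sequence $b_k=\Delta'(s_k)$ satisfies (A.2), and hence (A.1), with $a_k=t-D_k$. Lemma 2 supplies a compatible model with this $\Delta'$. By (3.3), its conditional average effect equals $t$ almost everywhere. Finally, $\Theta$ is an interval because each constraint is convex in $t$.

(ii) The right side of (3.7) has length at most $2[p(s)+|v_n(s)|(1-p(s_{n+1}))]$. The left side is affine in $t$ with slope $\sum_{k=0}^nv_k(s)$. So any two points of $\Theta$ differ by at most $2\lambda$.

Under (3.8), by (A.2), the right side of (3.7) contains an interval of radius $c[p(s)+|v_n(s)|(1-p(s_{n+1}))]$ around the value of the left side at $t=\tau$. For almost every $s$ and all $n$, this radius is at least $c\lambda|\sum_{k=0}^nv_k(s)|$. Hence $[\tau-c\lambda,\tau+c\lambda]\subset\Theta$.

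(iii) On almost every orbit, for all $j<l$,
$$\lambda\,\Bigl|\sum_{k=j}^{l-1}v_k\Bigr|\le|v_j|p_j+|v_l|p_l.$$
Letting $j\to-\infty$ and $l\to\infty$ gives $\lambda=0$. The same limit in (A.2), with the bounded sequences $a_k=\tau-D_k$ and $b_k=\Delta_k$, gives (3.9). $\square$

**Proof of Theorem 3.** Consider on each orbit the recursion
$$1=p_kb_k+(1-p_{k+1})b_{k+1}.\tag{A.4}$$
A solution is determined by any one of its values. If every orbit has a solution bounded by a common constant $M$, then (A.2) gives $\lambda\ge1/M>0$.

*The middle.* The map $T$ is an increasing homeomorphism with $T(s)>s$, so $s_k\to\pm\infty$ as $k\to\pm\infty$. Choose $r>0$ and $q<1/2$ such that, on each of the tails $(-\infty,-r]$ and $[r,\infty)$, either $p\le q$ throughout or $p\ge1-q$ throughout.

A step $(s_k,s_{k+1})$ that is not within a single tail lies in $[T^{-1}(-r),T(r)]$. On this compact interval $T(s)-s$, $p$ and $1-p$ are bounded away from zero. The number of such steps, and the coefficients of (A.4) solved in either direction, are therefore bounded uniformly over orbits.

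*The tails.* Let $M_0=1/(1-2q)$. On a tail with $p\le q$, (A.4) gives $|b_{k+1}|\le(1+q|b_k|)/(1-q)$. So the forward recursion maps $[-M,M]$ into itself for every $M\ge M_0$. On a tail with $p\ge1-q$ the backward recursion does the same. Call a tail *outward* if this stable direction points away from the middle, and *inward* otherwise. Both tails are inward exactly when $p(-\infty)<1/2<p(+\infty)$.

Each tail admits a solution that is bounded by $M_0$ on that tail. On an outward tail, start from zero at its innermost orbit point. On an inward tail, carry $[-M_0,M_0]$ to the innermost point from successively more distant points. The images are nested nonempty compact intervals, and any common point gives such a solution.

*At least one outward tail.* Take a solution bounded by $M_0$ on the other tail. It stays bounded across the middle and then along the outward tail, by a constant that does not depend on the orbit. Hence $\lambda>0$.

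*Two inward tails.* By (3.6), $|v_k|$ decays geometrically in both directions, locally uniformly in $s$. Thus $V$ converges absolutely and is continuous. If $V$ is not identically zero, it is nonzero on an open set, and $\lambda=0$ by the argument for Theorem 2(iii).

Otherwise let $b^-$ and $b^+$ be solutions bounded by $M_0$ on the left and right tails. By (A.2),
$$\sum_{k<0}v_k=-p_0b_0^-,\qquad\sum_{k\ge0}v_k=p_0b_0^+.$$
So $V(s)=0$ implies $b^-=b^+$. This solution is bounded uniformly over orbits, and $\lambda>0$. $\square$

**Proof of Theorem 4.** By Assumptions 2 and 6,
$$\mathbb E[Y\mid S,X,G=\mathrm O]=\kappa_0(S,X_0)+p(S,X)\,\Delta(S,X_0).$$
Take the covariance with $p(S,X)$ given $(S,X_0)$ and divide by the variance. Since $f_{\mathrm O}(s\mid x)>0$ almost everywhere, this determines $\Delta$ wherever it is needed in (3.4). The other terms of (3.4) are identified by Assumption 1 and Theorem 1. $\square$

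**Proof of Theorem 5.** (i) Let $\hat\epsilon$ be the sum of the sup-norm errors of $\hat F_0$, $\hat F_1$ and $\hat F_{\mathrm O}$. Massart [1990] shows that $\mathrm{pr}(\|\hat F-F\|_\infty>t)\le2\exp(-2nt^2)$ for an empirical distribution function based on $n$ independent draws. Hence $\hat\epsilon\le\epsilon$ with probability at least $1-\beta$.

For $H'\in\mathcal H$, both $H'(u)$ and $u-H'(u)$ are 1-Lipschitz. Replacing the empirical distribution functions by the true ones therefore changes $R(H')$ by at most $\hat\epsilon$. In particular, $R(\hat H)\le R(H)\le\hat\epsilon$.

Suppose $\hat\epsilon\le\epsilon$ and $R(H')\le\epsilon$, and let $\Psi=(H'-H)\circ F_0$. Since $F_1\circ T=F_0$, we get $|\Psi(T(s))-\Psi(s)|\le2\epsilon$ for all $s$. The function $H'-H$ is 1-Lipschitz and vanishes at zero. For $s'\le s_K$, it follows that
$$|\Psi(s')|\le2K\epsilon+|\Psi(T^{-K}s')|\le2K\epsilon+F_0(s).$$
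For $s'>s_K$, we have $|\Psi(s')|\le|\Psi(s_K)|+1-F_0(s_K)$. Thus $\|H'-H\|_\infty\le\omega(\epsilon)$.

(ii) Choose $s$ to make $F_0(s)$ small, then $K$ to make $1-F_0(s_K)$ small, and let $\epsilon\to0$. In the sub-Gaussian case both terms can be made at most $\epsilon$ with $|s|$ and $K$ of order $\sqrt{\log(1/\epsilon)}$.

(iii) By definition $\omega(\epsilon)\ge2\epsilon$, and $\omega(M\epsilon)\le M\omega(\epsilon)$ for $M\ge1$. By (i), in each cell $\hat H\circ\hat F_1$ therefore estimates $\mathrm{pr}(W=1,S\le s\mid Z=z,G=\mathrm O)$ with uniform error $O_p(\omega_N)$.

For $0\le a\le b$ with $b>0$, and estimates $\hat a,\hat b\ge0$, the truncated ratio $\hat\rho$ satisfies $b\,|\hat\rho-a/b|\le|\hat a-a|+|\hat b-b|$. Sum this over the $L$ intervals. Sample means of bounded variables have expected error $O(N^{-1/2})$, so $\hat p_z$ and $\hat m_z$ are within $O_p(L\omega_N)$ of the interval averages of $p(\cdot,z)$ and $m(\cdot,z)$, in $L^1$ of the observational law in cell $z$. Those averages converge to $p(\cdot,z)$ and $m(\cdot,z)$ by the martingale convergence theorem.

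The six laws of $S$ are mutually absolutely continuous. So, at an independent draw $s$ from any of them, $\hat p_z(s)$ and $\hat m_z(s)$ converge in probability for both $z$. Assumption 6 gives $p(s,0)\ne p(s,1)$ almost everywhere, and hence $\hat\kappa_w(s)\to\kappa_w(s)$ in probability. By boundedness, the integrals of $\hat\kappa_w$ against the experimental laws converge in probability.

Because $\hat\kappa_w$ is constant on each interval, replacing these laws by their empirical versions changes the integrals by $O_p(LN^{-1/2})=o_p(1)$. The cell shares also converge, which completes the proof. $\square$
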